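# Quasirandomness of sparse exponential random graph models with negative parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exponential random graph models built from the edge density and the homomorphism densities of fixed connected graphs, with negative parameters that depend arbitrarily on the number $n$ of vertices. We prove that such a model is quasirandom for every choice of parameters with diverging mean degree if and only if all of its graphs are complete bipartite. In the edge-tree model, for any tree other than a star, some negative parameters destroy quasirandomness at each diverging mean degree of order at most $\sqrt{\log n}$, and none do so when the mean-field degree has larger order. The cause is that degrees are integers. When the tree is the three-edge path, the repulsion is strong and the mean degree diverges, quasirandom and almost bipartite phases alternate. In both phases the edge probability, the two-star probability and the log partition function have their Erdős–Rényi asymptotics.

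*AMS subject classifications:* Primary 05C80; secondary 60C05, 82B26.

*Keywords:* exponential random graphs, sparse random graphs, quasirandomness, symmetry breaking.

## 1. Introduction

An exponential random graph model weights a graph according to the frequencies of a few small patterns. Let $H_1$ be a single edge, and let $H_2,\dots,H_k$, with $k\ge2$, be connected simple graphs with at least two edges each. Write $t(H,G)=\hom(H,G)/n^{v(H)}$ for the homomorphism density of $H$ in a simple graph $G$ on $[n]=\{1,\dots,n\}$. The model is

$$\mathbb P(G)=Z_n^{-1}\exp\Big[n^2\sum_{i=1}^k\beta_i^{(n)}t(H_i,G)\Big],\tag{1.1}$$

where $Z_n$ is the partition function. Throughout this paper **all the parameters $\beta_i^{(n)}$ are negative**. We write $X_{uv}$ for the indicator of the edge $uv$.

For fixed parameters, Chatterjee and Diaconis [5] reduced the model to a variational problem over graphons. A strong penalty on a non-bipartite graph produces a multipartite structure. A penalty on trees does not, since Sidorenko's inequality [15] makes the maximizer constant. Chatterjee and Dembo [4] extended the variational formula to slowly growing parameters.

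Yin and Zhu [17] let negative parameters diverge, which makes the graph sparse. Under growth conditions that include $n^2e^{2\beta_1^{(n)}}\to0$, they showed that $\mathbb P(X_{12}=1)$ and $\mathbb P(X_{12}=X_{13}=1)$ have Erdős–Rényi asymptotics. They reached the same conclusion for $\log Z_n$ in the edge-star model with slowly diverging parameters.

Other work on sparse models includes that of Cook and Dembo [8] on attractive interactions, Mukherjee [12] on degree statistics, and Liu, Liu and Lu [11] on a two-star penalty combined with a triangle reward. Bolfe et al. [2] used methods of statistical mechanics to study interactions between neighboring degrees under a fixed degree cutoff. Their Hamiltonian contains the statistic of our Section 2. Negative parameters are also related to lower tails of subgraph counts, for which see Kozma and Samotij [9], Kwan and Pham [10] and Chin [6]. The symmetry breaking in [5] and [6] is already visible in a graphon variational problem.

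The results of Yin and Zhu suggest a question. For which $H_2,\dots,H_k$ does the sign of the parameters alone force an Erdős–Rényi structure, whatever their rates of growth? We measure structure by

$$\operatorname{disc}(G)=\max_{S\subseteq[n]}\left|\frac{e(S)}{e(G)}-\frac{|S|^2}{n^2}\right|,$$

where $e(S)$ counts the edges inside $S$, and $\operatorname{disc}(G)=1$ if $G$ is empty (compare Chung and Graham [7]). We call the model *quasirandom* if $\operatorname{disc}(G)\to0$ in probability. We call it *structured* if $\mathbb P(\operatorname{disc}(G)\ge\delta)\to1$ for some $\delta>0$. Graphs of bounded average degree have large independent sets, so the question concerns diverging mean degree $n\mathbb P(X_{12}=1)$.

One might expect every tree to qualify. In fact the graphs that qualify are exactly the complete bipartite ones. When the preferred degree lies between two integers, a penalty on any other connected bipartite graph can split the vertices into two degree classes that favor edges to each other. The graphon variational problem does not detect this, because the two degrees differ only by one.

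Section 2 sets up the notation and treats the strongly repulsive three-edge path (Theorem 2.3). Section 3 finds, for each connected bipartite graph, the order of the degree below which this effect can occur, among degrees up to a small power of $n$ (Theorems 3.2 and 3.3). It does not assume Sidorenko's conjecture, to which a counterexample is given in [14]. Section 4 treats complete bipartite graphs at all diverging mean degrees (Theorem 4.1). Section 5 completes the classification (Theorem 5.1).

## 2. Paths

We begin with notation and two lemmas that apply to every model (1.1). Put $\lambda=e^{2\beta_1^{(n)}}<1$ and $b_i=|\beta_i^{(n)}|\,n^{2-v(H_i)}$. The weight of $G$ is then

$$w(G)=\lambda^{e(G)}e^{-U(G)},\qquad U(G)=\sum_{i\ge2}b_i\hom(H_i,G).$$

Let $N=\binom n2$, $h=\max_i v(H_i)$ and $\varepsilon=1/(5h^2)$. We write $d_v$ for the degree of $v$ and $(y)_m$ for a falling factorial. The letters $c,C$ denote positive constants independent of $n$.

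Let $\mathbb P_q$ be the law of $G(n,q)$. The function $\Phi(q)=\mathbb E_qU$ is a polynomial with nonnegative coefficients. Hence there is a unique $p\in(0,1/2)$ such that

$$\lambda=\frac p{1-p}\,e^{L},\qquad L=\frac{\Phi'(p)}N.\tag{2.1}$$

This $p$ minimizes the relative entropy $\mathrm{KL}(\mathbb P_q\|\mathbb P)$ over $q$. We call $d=np$ the *mean-field degree*. Note that $0<L\le\log n$ when $d\ge1$. We will often use

$$\sum_G(x/n)^{e(G)}=(1+x/n)^N\le e^{nx/2}.\tag{2.2}$$

**Lemma 2.1.** *Suppose that $q\le1/2$, $nq\to\infty$ and $\mathrm{KL}(\mathbb P\|\mathbb P_q)=o(n^2q)$. Then the model is quasirandom and $\mathbb P(X_{12}=1)\sim q$. The hypothesis holds with $q=x/(n+x)$ if $1\ll x\ll n$ and, uniformly in $G$,*

$$\mathbb P(G)\le(x/n)^{e(G)}e^{-nx/2+o(nx)}.\tag{2.3}$$

*Proof.* Fix $\eta>0$, and let $A$ be the event that $|2e(S)-q|S|^2|>\eta n^2q$ for some $S$. Chernoff's inequality and a union bound give $\mathbb P_q(A)\le e^{-cn^2q}$. Since $\mathbb P(A)\log(1/\mathbb P_q(A))\le\mathrm{KL}(\mathbb P\|\mathbb P_q)+\log2$, we get $\mathbb P(A)\to0$.

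Put $y=\mathbb P(X_{12}=1)/q$. Superadditivity of relative entropy with respect to a product measure gives $\mathrm{KL}(\mathbb P\|\mathbb P_q)\ge Nq(y\log y-y+1)$, so $y\to1$. Finally, (2.3) says that $\mathbb P\le e^{o(nx)}\mathbb P_q$. ∎

Our lower bounds on $Z_n$ use a greedy form of the pairing model of Bollobás [3]. Let $D\to\infty$ be integers with $D\le2n^\varepsilon$, let $D'\in\{D,D+1\}$, and fix $\rho\in[-1,0]$. Split $[n]$ into halves $V_1,V_2$ whose sizes differ by at most one. Give every vertex $r=\lfloor(1-\rho)D/2\rfloor$ outer half-edges. Give each vertex of $V_1$ a further $D-r$ inner half-edges, and each vertex of $V_2$ a further $D'-r$.

A *trial graph of type* $(D,D',\rho)$ is a simple graph of girth greater than $h$ obtained by pairing all but at most $5\sqrt n$ of these half-edges. Inner half-edges are paired within a half, and outer ones between the halves. A vertex with an unpaired half-edge is *deficient*.

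**Lemma 2.2.** *If $|x-D|\le1$, then*

$$\sum_{G\text{ trial}}(x/n)^{e(G)}\ge\exp\Big[\frac{nD}2\big(1-\rho^2-o(1)\big)\Big].$$

*Proof.* Build the two inner pairings and the outer pairing in turn. At each step, take the first free half-edge (in $V_1$, for the outer pairing) and choose a partner at a vertex whose current distance from it is at least $h$. This excludes at most $(D+1)^{h+1}\le n^{1/4}$ partners. Stop a pairing when one of its pools has fewer than $\sqrt n$ free half-edges.

An inner pool of size $M$ gives at least $(M/e)^{M/2}e^{-o(n)}$ outcomes. Two outer pools of size $M+O(D)$ give at least $(M/e)^Me^{-o(n)}$ outcomes. Each graph arises at most $r!^{\,n}(D-r)!^{|V_1|}(D'-r)!^{|V_2|}$ times. By Stirling's formula, the logarithm of the sum is at least

$$\frac{nD}2\Big[1-\frac{1+\rho}2\log(1+\rho)-\frac{1-\rho}2\log(1-\rho)-o(1)\Big],$$

with $0\log0=0$. Now use $\log(1\pm\rho)\le\pm\rho$. ∎

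The smallest tree that is not a star is the path with three edges. Its homomorphism count is $\sum_v\sum_{u\sim v}d_ud_v$. Let $I(y)=y\log y+(1-y)\log(1-y)$.

**Theorem 2.3.** *Let $k=2$, let $H_2$ be the path with three edges, and put $b=|\beta_2^{(n)}|/n^2$. Define $x>0$ by $\lambda=(x/n)e^{6bx^2}$. Assume that $b\to\infty$, $x\to\infty$ and $\operatorname{dist}(x,\mathbb Z)\to\theta$.*

*(i) We have $\mathbb P(X_{12}=1)\sim x/n$, $\ \mathbb P(X_{12}=X_{13}=1)\sim(x/n)^2$, and*

$$\log Z_n\sim n^2\sup_{0\le y\le1}\big\{\beta_1^{(n)}y+\beta_2^{(n)}y^3-\tfrac12I(y)\big\}.$$

*(ii) If $\theta<1/3$, the model is quasirandom.*

*(iii) If $\theta>1/3$, the proportion of edges that join a vertex of degree $\lfloor x\rfloor$ to a vertex of degree $\lceil x\rceil$ tends to $1$ in probability. In particular, the model is structured.*

*Proof.* Since $\lambda<1$, we have $6bx^2\le\log n$. Let $\psi(y,z)=yz+x^3/y+x^3/z-3x^2$ and

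$$\Delta(G)=\sum_v\sum_{u\sim v}\psi(d_v,d_u)+2x^3\,\#\{v:d_v=0\}.$$

Then $\Delta(G)=\hom(H_2,G)-6x^2e(G)+2nx^3$, and therefore

$$w(G)=e^{2bnx^3}(x/n)^{e(G)}e^{-b\Delta(G)}.\tag{2.4}$$

We first bound $\psi$. With $s=\sqrt{y/x}$, the inequality $yz+x^3/z\ge2x^2s$ gives

$$\psi(y,z)\ge\frac{x^2(s-1)^2(2s+1)}{s^2}\ge\frac{(y-x)^2}{s^2(s+1)}.$$

Also $\psi(y,z)\ge y/2$ when $y\ge6x^2$ and $z\ge1$. So for large $x$ and all $y,z\ge1$,

$$\psi(y,z)\ge\tfrac1{12}\min\{(y-x)^2,x^2\},\qquad y\,\psi(y,z)\ge\tfrac12(y-x)^2.\tag{2.5}$$

For bounded $\xi,\zeta$, expansion gives

$$\psi(x+\xi,x+\zeta)=\xi^2+\xi\zeta+\zeta^2+O(1/x).\tag{2.6}$$

(i) Let $D=\lfloor x\rfloor$ and $\psi_*=\psi(D,D+1)=O(1)$. Trial graphs of type $(D,D+1,-1)$ have $\Delta=nx(\psi_*+o(1))$. By Lemma 2.2, (2.2) and (2.4), we obtain $\log Z_n=2bnx^3+O(bnx)$. Since $b\to\infty$, we also obtain

$$\mathbb P\big(\Delta\ge nx(\psi_*+\eta)\big)\le e^{-bnx(\eta-o(1))}\quad\text{uniformly in }\eta>0.$$

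Hence

$$\mathbb E\Delta\le nx(\psi_*+o(1)).\tag{2.7}$$

The second bound in (2.5) gives $\sum_v(d_v-x)^2\le2\Delta$. Thus $\mathbb E(d_1-x)^2=O(x)$, and the two probabilities follow by symmetry. Next, $n^2$ times the expression inside the supremum equals

$$bn\big(3x^2ny-(ny)^3\big)+\tfrac{n^2}2\big(y\log(x/n)-I(y)\big).$$

This is at most $2bnx^3+nx/2$, and at $y=x/n$ it is at least $2bnx^3$.

For the remaining parts, let $D_0$ be an integer nearest to $x$. Write $(y,z)=(D_0+i,D_0+j)$ if $x\ge D_0$, and $(y,z)=(D_0-i,D_0-j)$ otherwise. For fixed integers $i,j$, (2.6) gives

$$\psi(y,z)-\psi(D_0,D_0)\to i^2+ij+j^2-3\theta(i+j).$$

We have $i^2+ij+j^2\ge\frac34(i+j)^2$. It follows that the limit is minimized only at $(0,0)$ if $\theta<1/3$, and only at $(0,1)$ and $(1,0)$ if $1/3<\theta\le1/2$. By (2.5), in either case $\psi$ exceeds its minimum by at least some $c>0$ at every other pair of positive integers.

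(ii) For large $n$ and all positive integers $y,z$, we claim that

$$\psi(y,z)\ge\psi(D_0,D_0)\,\frac{D_0}2\Big(\frac1y+\frac1z\Big).$$

The right side is always $O(x)$, and it is $O(1)$ when $y,z\ge x/2$. By (2.5), only bounded $y-x$ and $z-x$ need checking. There the claim is an equality at $(D_0,D_0)$, and elsewhere it follows from the gap $c$.

Summing over edges gives $\Delta(G)\ge nD_0\psi(D_0,D_0)$ for every $G$. Trial graphs of type $(D_0,D_0,0)$ attain this bound up to $O(\sqrt n\,x^4)$. Lemma 2.2 and (2.4) now give (2.3), and Lemma 2.1 applies.

(iii) Here the minimum of $\psi$ is $\psi_*$. Since $2\mathbb Ee(G)\sim nx$, (2.7) and the gap show that the expected number of edges of any other type is $o(nx)$. Moreover $2e(G)/(nx)\to1$ in probability. Either the set of vertices of degree $\lfloor x\rfloor$ or its complement has size at least $n/2$, so $\operatorname{disc}(G)\ge1/4-o(1)$ with probability tending to $1$. ∎

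**Remark 1.** Take, for example, $b=\log\log n$. As $\beta_1^{(n)}$ increases to $0$, the number $x$ increases to about $\sqrt{\log n/(6b)}$. Both phases therefore recur an unbounded number of times. By (i), the three quantities studied in [17] do not distinguish them at leading order.

## 3. Bipartite Graphs

In this section every $H_i$ is bipartite. A *quotient* of $H$ is the simple graph obtained by contracting the classes of a partition of $V(H)$ into independent sets. The number $\hom(H,G)$ is the sum, over these partitions, of the numbers $\operatorname{inj}(F,G)$ of injective homomorphisms of the quotients $F$. Let $\mathcal T(H)$ be the multiset of quotients that are trees. Let $e_0(H)$ be the largest number of edges among them. Contracting the smaller side of $H$ shows that $e_0(H)\ge2$.

If $H$ is complete bipartite, every member of $\mathcal T(H)$ is a star, where a single edge counts as a star. Otherwise $H$ has two vertices at distance three. Grouping the vertices by their distance from one of these gives a path with at least three edges. In this case let $e_1(H)$ be the largest number of edges of a non-star in $\mathcal T(H)$, and put

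$$\tau(H)=2+e_0(H)-e_1(H).$$

Every tree other than a star has $\tau=2$. The critical degree will be of order $(\log n)^{1/\tau(H)}$.

Let $\operatorname{nb}(F,G)$ count the homomorphisms that are injective on the neighborhood of each vertex. Then

$$\hom(H,G)\ge\sum_{F\in\mathcal T(H)}\operatorname{nb}(F,G),\quad\text{with equality if }G\text{ has girth greater than }v(H).\tag{3.1}$$

Indeed, each map counted on the right induces a homomorphism of $H$, from which the partition can be recovered. Two vertices lie in the same class exactly when the image of a walk between them becomes trivial after backtracking steps are erased. If the girth is large, every homomorphic image of $H$ in $G$ is a tree, which gives equality.

Let $F$ be a tree with $m$ edges. For $u\in V(F)$ put $a_u=\deg_Fu-1$, so that $\sum_ua_u=m-1$. Define

$$g_u(y)=(y-1)_{a_u},\qquad g(y)=\prod_ug_u(y),\qquad R_F(y)=y\,g(y),$$

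$$Q_F(\rho)=\frac{m-1}2+\frac12\sum_{u,u'\in V(F)}a_ua_{u'}\rho^{\operatorname{dist}(u,u')}.$$

A $D$-regular graph has $\operatorname{nb}(F,G)=nR_F(D)$. Also $Q_F'(0)=\sum_{uu'\in E(F)}a_ua_{u'}$, which is positive exactly when $F$ is not a star.

Given a large real $x$, we choose an affine function $\ell_F$ as follows. If $F$ is not a star, $\ell_F$ is the tangent to $R_F$ at $x$. If $F$ is a star, $\ell_F$ is a supporting line at $x$ of the piecewise linear interpolation of the convex sequence $R_F(j)=(j)_m$, $j\ge0$. Put

$$\Delta_F(G)=\operatorname{nb}(F,G)-\sum_v\ell_F(d_v).$$

For a star, $\Delta_F(G)=\sum_v(R_F-\ell_F)(d_v)\ge0$, and vertices of degree $\lfloor x\rfloor$ or $\lceil x\rceil$ contribute zero. For other trees we use the stationary non-backtracking walk, as in Alon, Hoory and Linial [1], and keep the second-order term in Jensen's inequality.

**Lemma 3.1.** *Let $F$ be a tree with $m<h$ edges that is not a star.*

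*(a) If $x$ is large enough, then $\Delta_F(G)\ge0$ for every $G$.*

*Now let $x\to\infty$ with $x\in\mathbb Z+\frac12$.*

*(b) If a sequence of graphs satisfies $\Delta_F(G)=O(nx^{m-2})$, then $2e(G)\sim nx$. If also $\operatorname{disc}(G)\to0$, then $\Delta_F(G)\ge\big(\frac14Q_F(0)-o(1)\big)nx^{m-2}$.*

*(c) Trial graphs of type $(x-\frac12,x+\frac12,\rho)$ satisfy $\Delta_F(G)=\big(\frac14Q_F(\rho)+o(1)\big)nx^{m-2}$.*

*Proof.* We have $\ell_F(0)\sim-(m-1)x^m$ and $\ell_F'\sim mx^{m-1}$, with $m\ge3$. Deleting a vertex of degree less than $2m$ therefore lowers $\Delta_F$ by at least $x^m$. Repeat such deletions until a graph $G^0$ remains that has minimum degree at least $2m$ or no vertices. If $G^0$ has $n_0$ vertices, then

$$\Delta_F(G)\ge\Delta_F(G^0)+(n-n_0)x^m.\tag{3.2}$$

Suppose $n_0>0$, and take degrees in $G^0$. Construct a random map $\phi:F\to G^0$ as follows. Send one edge to a uniform oriented edge. Then work outward, sending the children of $u$ to distinct uniform neighbors of $\phi(u)$ other than the image of its parent. Each locally injective map has probability

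$$\Big(2e(G^0)\prod_ug_u(d_{\phi(u)})\Big)^{-1}.$$

This does not depend on the starting edge. So along every path of $F$, the map $\phi$ is a stationary non-backtracking walk, and each $\phi(u)$ has law $\pi(v)=d_v/(2e(G^0))$.

With $\Theta=\sum_u\log\big(g_u(d_{\phi(u)})/g_u(x)\big)$, we obtain $\operatorname{nb}(F,G^0)=2e(G^0)g(x)\,\mathbb Ee^\Theta$. Put $f(y)=g(x)\,y\,\big(1+\log(g(y)/g(x))\big)$. Then

$$\Delta_F(G^0)=\sum_v(f-\ell_F)(d_v)+2e(G^0)\,g(x)\,\mathbb E\big[e^\Theta-1-\Theta\big].\tag{3.3}$$

The line $\ell_F$ is also tangent to $f$ at $x$, and

$$f''(y)=g(x)\sum_u\sum_{j=1}^{a_u}\frac{y-2j}{(y-j)^2}>0\qquad(y\ge2m).$$

Both terms in (3.3) are thus nonnegative, which proves (a). For fixed $\xi\ne0$ we also have

$$(f-\ell_F)(x+\xi)\sim\tfrac12(m-1)x^{m-2}\xi^2.\tag{3.4}$$

(b) By (3.4) and convexity, $(f-\ell_F)(d_v)\ge cx^{m-2}|d_v-x|$. Hence (3.2) and (3.3) give $n-n_0=O(n/x^2)$ and $\sum_v|d_v-x|=O(n)$. It follows that $2e(G)\sim2e(G^0)\sim nx$, that $\pi$ is within $o(1)$ of the uniform law in total variation, and that the variables $d_{\phi(u)}-x$ are tight. Along a subsequence they converge jointly to identically distributed variables $\xi_u$ with values in $\mathbb Z+\frac12$. Fatou's lemma in (3.3) gives

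$$\liminf\frac{\Delta_F(G)}{nx^{m-2}}\ge\frac{m-1}2\,\mathbb E\xi_u^2+\frac12\,\mathbb E\Big(\sum_ua_u\xi_u\Big)^2.\tag{3.5}$$

In particular, $\mathbb E\xi_u^2<\infty$.

Assume now that $\operatorname{disc}(G)\to0$. Let $P$ be the transition operator of simple random walk on $G^0$. Then $\langle1_S,P1_S\rangle_\pi=\pi(S)^2+o(1)$ uniformly in $S$. By polarization and linearity,

$$\langle f_1,Pf_2\rangle_\pi=\pi(f_1)\pi(f_2)+o(1)$$

uniformly over functions bounded by $1$. Replacing $f_2$ by $P^{j-1}f_2$ gives the same estimate for $P^j$. A stationary simple walk of bounded length backtracks with probability $O(n_0/e(G^0))=o(1)$, so it can be coupled with the non-backtracking walk. The $\xi_u$ are therefore pairwise independent. The cross terms in (3.5) are nonnegative and $\xi_u^2\ge1/4$, so the right side of (3.5) is at least $Q_F(0)/4$.

(c) First consider any graph with equal halves and exactly the prescribed inner and outer degrees. Each step of the walk changes halves with probability $(1-\rho)/2+o(1)$. In the limit, $\xi_u=\pm\frac12$ and $\mathbb E\xi_u\xi_{u'}=\rho^{\operatorname{dist}(u,u')}/4$. Then (3.3) and (3.4) give the stated value of $\Delta_F$ per vertex.

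In a trial graph, the number of locally injective maps sending a fixed vertex of $F$ to $v$ is the same as in such a graph, unless $v$ is within distance $h$ of a deficient vertex. These exceptions change $\Delta_F$ by $O(\sqrt n\,x^{2h})=o(n)$. ∎

We now put the weights in the form (2.4). Set

$$\ell=\sum_ib_i\sum_{F\in\mathcal T(H_i)}\ell_F,\qquad\mathcal E(G)=U(G)-\sum_v\ell(d_v).$$

By (3.1) and Lemma 3.1(a),

$$\mathcal E(G)\ge\sum_ib_i\sum_{F\in\mathcal T(H_i)}\Delta_F(G)\ge0,\tag{3.6}$$

and the first inequality is an equality for trial graphs. If

$$\lambda=(x/n)e^{2\ell'},\tag{3.7}$$

then $\mathbb P(G)$ is proportional to $(x/n)^{e(G)}e^{-\mathcal E(G)}$.

Equations (2.1) and (3.7) have asymptotically equal solutions. To see this, let

$$\Gamma(z)=2\sum_ib_i\sum_{F\in\mathcal T(H_i):\ e(F)=e_0(H_i)}e(F)\,z^{e(F)-1}.$$

For $1\ll z\le2n^\varepsilon$, a quotient with a cycle contributes $o(b_i)$ to $\Phi'(z/n)/N$. Hence $\Phi'(z/n)/N\sim\Gamma(z)$. Likewise $2\ell'\sim\Gamma(z)$ when $x=z$. Both equations thus have the form

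$$\log z+(1+o(1))\Gamma(z)=\log(n\lambda)+o(1).$$

The function $\Gamma(z)/z$ is nondecreasing. So if $z$ solves one equation and $1\ll z\le n^\varepsilon$, the other changes sign between $(1-\eta)z$ and $(1+\eta)z$, for every fixed $\eta\in(0,1)$. The slope $\ell'$ varies continuously if we rotate the supporting lines at integer $x$, so the intermediate value theorem applies. Therefore, if $1\ll d\le n^\varepsilon$, then (3.7) has a solution with $x\sim d$. Conversely, (3.7) with $1\ll x\le n^\varepsilon$ implies $d\sim x$.

**Theorem 3.2.** *Let $H_2,\dots,H_k$ be bipartite, and suppose that $d\to\infty$ and $d\le n^\varepsilon$. Assume that $d^{\tau(H_i)}/\log n\to\infty$ for each $H_i$ that is not complete bipartite. Then the model is quasirandom and $\mathbb P(X_{12}=1)\sim p$.*

*Proof.* Choose $x\sim d$ satisfying (3.7), and let $D=\lfloor x\rfloor$. Since $\Gamma(d)\sim L\le\log n$, we have $b_i=O(d^{1-e_0(H_i)}\log n)$. On trial graphs of type $(D,D,0)$,

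$$\Delta_F=n(R_F-\ell_F)(D)+O(\sqrt n\,d^{2h}).$$

The first term is zero for stars and $O(nd^{e(F)-2})$ for other trees. Summing over the $H_i$ that are not complete bipartite, we obtain

$$\mathcal E=O\Big(nd\sum_id^{-\tau(H_i)}\log n\Big)+o(n)=o(nd)$$

on these graphs. Since $\mathcal E\ge0$ everywhere, Lemma 2.2 gives (2.3). Apply Lemma 2.1. ∎

**Theorem 3.3.** *Let $k=2$, and let $H_2$ be bipartite but not complete bipartite. Let $D\to\infty$ be any sequence of integers with $D^{\tau(H_2)}=O(\log n)$. Then there are parameters $\beta_1^{(n)},\beta_2^{(n)}\to-\infty$ for which the model is structured and $n\mathbb P(X_{12}=1)\sim d\sim D$.*

*Proof.* Write $e_1=e_1(H_2)$. Take $x=D+\frac12$ and $b_2=\kappa x^{3-e_1}$, and define $\lambda$ by (3.7). Then $2\ell'=O(\kappa x^{\tau(H_2)})$, so a small fixed $\kappa>0$ ensures $\lambda\le n^{-1/2}$. Both parameters tend to $-\infty$, and $d\sim x$.

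Let $Q$ be the sum of $Q_F$ over the non-stars $F\in\mathcal T(H_2)$ with $e_1$ edges. Since $Q'(0)>0$, we can fix $\rho\in(-1,0)$ such that

$$\eta:=\frac\kappa4\big(Q(0)-Q(\rho)\big)-\frac{\rho^2}2>0.$$

On trial graphs of type $(D,D+1,\rho)$, stars contribute $o(n)$ to $\mathcal E$. So Lemma 3.1(c) gives $\mathcal E=nD\big(\frac\kappa4Q(\rho)+o(1)\big)$ there. By Lemma 2.2,

$$\sum_G(x/n)^{e(G)}e^{-\mathcal E(G)}\ge\exp\Big[nD\Big(\frac12-\frac\kappa4Q(0)+\eta-o(1)\Big)\Big].\tag{3.8}$$

There is a $\delta>0$ such that, for large $n$, every $G$ with $\operatorname{disc}(G)<\delta$ has

$$\mathcal E(G)\ge nD\Big(\frac\kappa4Q(0)-\frac\eta2\Big).$$

Otherwise some sequence with discrepancy tending to zero would contradict (3.6) and Lemma 3.1(b). Comparing (2.2) with (3.8) gives

$$\mathbb P(\operatorname{disc}(G)<\delta)\le e^{-(\eta/2-o(1))nD}.$$

The same comparison gives $\mathbb P(\mathcal E>CnD)\to0$ for large $C$. By Lemma 3.1(b), $2e(G)/(nD)\to1$ in probability. This ratio is uniformly integrable, because (3.8) gives $\mathbb P\le e^{O(nD)}\mathbb P_{x/(n+x)}$. Hence $n\mathbb P(X_{12}=1)\sim D$. ∎

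**Remark 2.** Every integer $\tau\ge2$ occurs. Let $H$ be $K_{s,t}$ minus an edge, with $2\le s\le t$ and $t\ge3$. Its only non-star tree quotient is the three-edge path, so $\tau(H)=t-1$.

## 4. Complete Bipartite Graphs

For complete bipartite graphs, Theorem 3.2 covers all small diverging degrees. At larger degrees, quotients with cycles compete with stars. Away from certain critical densities, convexity suffices, as in the proof that complete bipartite graphs force quasirandomness in dense graphs [16]. Near $p=n^{-1/a}$ it does not give the required number of copies of $K_{a,a}$. For example, there are graphs of degree of order $\sqrt n$ with no four-cycle. In this range we use the sign of $\beta_1^{(n)}$ and an insertion identity of Georgii–Nguyen–Zessin type [13].

**Theorem 4.1.** *Let $H_i=K_{s_i,t_i}$ with $s_i\le t_i$ and $t_i\ge2$, for $2\le i\le k$. For any negative parameters such that $n\mathbb P(X_{12}=1)\to\infty$, the model is quasirandom and $\mathbb P(X_{12}=1)\sim p$.*

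*Proof.* It suffices to show that every subsequence has a further subsequence along which the conclusions hold. We pass to subsequences freely.

Suppose first that $d$ is bounded, and put $b=\sum_ib_i$. Then $L\le Cb$, so $\lambda\le2pe^{Cb}$. Adding an edge at a vertex of degree $j$ raises $U$ by at least $bj$. When $j\ge C$, the conditional probability of that edge given all other edges is thus at most $2p$. Hence $\mathbb Ed_1\le C+1+2d$, contrary to the hypothesis. So $d\to\infty$, and by Theorem 3.2 we may assume $d\ge n^\varepsilon$.

*Step 1: an entropy inequality.* All quotients of the $H_i$ are complete bipartite, so

$$U=\sum_{1\le a\le m}\alpha_{am}\operatorname{inj}(K_{a,m},G),\qquad\alpha_{am}\asymp\sum_{i:\ s_i\ge a,\ t_i\ge m}b_i.$$

Here $\asymp$ means equality up to constant factors. Define

$$\omega_{am}=\frac{\alpha_{am}(n)_{a+m}p^{am}}{Np},\qquad Y_{am}=\frac{\mathbb E\operatorname{inj}(K_{a,m},G)}{(n)_{a+m}p^{am}},\qquad y=\frac{\mathbb P(X_{12}=1)}p,$$

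and $\delta_{am}=Y_{am}-1-am(y-1)$. Then $L=\sum am\,\omega_{am}$. By (2.1), $\mathbb P(G)$ is proportional to $\mathbb P_p(G)e^{Le(G)-U(G)}$. Jensen's inequality for the normalizing constant gives

$$0\le\mathrm{KL}(\mathbb P\|\mathbb P_p)\le LNp(y-1)+\Phi(p)-\mathbb EU=-Np\sum\omega_{am}\delta_{am}.\tag{4.1}$$

Since $\Phi(p)\le p\Phi'(p)$, it follows that $\mathbb EU\le LNpy$. On the other hand, two applications of Jensen's inequality give

$$U\ge c\,\alpha_{am}\hom(K_{a,m},G)\ge c\,\alpha_{am}n^{a+m}\big(2e(G)/n^2\big)^{am}.$$

Thus $\mathbb EU\ge cNp\,\omega_{am}y^{am}$. As $\omega_{11}=O(\omega_{12})$, some pair with $am\ge2$ has $\omega_{am}\ge cL$. We conclude that

$$y=O(1),\qquad\mathbb EU=O(nd\log n).\tag{4.2}$$

For stars, convexity gives $Y_{1m}\ge y^m-O(1/d)$. Hence $\omega_{1m}\delta_{1m}\ge-O(\log n/d)=-o(1)$. Let $\Omega=\max_{a\ge2}\omega_{am}$, with $\Omega=0$ if there are no such terms. Every $\delta_{am}$ is bounded below. If $\Omega\to0$, then (4.1) and Lemma 2.1 finish the proof.

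We may therefore assume that $\Omega\ge c$ and that $\omega_{am}/\Omega$ converges whenever $a\ge2$. Call such a pair *leading* if the limit is positive. For a leading pair put $\gamma=np^a$. We have

$$\omega_{am}=O\big((np^m)^{a-1}\omega_{1m}\big),\tag{4.3}$$

so $np^m\ge c/\log n$. If $a<m$, this forces $\gamma\to\infty$. Thus we may assume that each leading pair either has $\gamma\to\infty$ or satisfies

$$m=a,\qquad c/\log n\le\gamma\le C.\tag{4.4}$$

*Step 2: a counting claim.* Let $\mathcal D(S)=|2e(S)-p|S|^2|$. Given $G$, sample $S\subseteq[n]$ with probability proportional to $\exp(\mathcal D(S)/\sqrt d)$. This law has entropy at most $n\log2$, so

$$\max_J\mathcal D(J)\le\mathbb E[\mathcal D(S)\mid G]+n\sqrt d\,\log2.\tag{4.5}$$

Changing $O(1)$ edges of $G$ multiplies the conditional probability of each $S$ by $1+O(d^{-1/2})$.

Let $T$ range over ordered $a$-tuples of distinct vertices. Let $\nu_G(T)$ be the number of common neighbors of $T$, so that $\operatorname{inj}(K_{a,m},G)=\sum_T(\nu_G(T))_m$.

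**Claim.** For each leading pair there are a spanning subgraph $G'\subseteq G$ and numbers $0\le\nu'(T)\le\nu_{G'}(T)$, all determined by $G$, such that

$$\mathbb E[e(G)-e(G')]=o(nd),\qquad\mathbb E\sum_T\big(\nu_{G'}(T)-\nu'(T)\big)=o(\gamma n^a),\tag{4.6}$$

and, uniformly in $T$ and $S$,

$$\mathbb E\big[(\nu_G(T))_m\mid S\big]\ge(1-o(1))\big(\mathbb E[\nu'(T)\mid S]-o(\gamma)\big)_+^m.\tag{4.7}$$

If $\gamma\to\infty$, take $G'=G$ and $\nu'=\nu_G$, and apply Jensen's inequality to $(\nu)_m\ge(\nu-m)_+^m$. The case (4.4) is proved in Step 4.

*Step 3: the claim implies the theorem.* Let $\varphi(T,S)$ be the positive part in (4.7) divided by $\gamma$. Write $\langle\cdot\rangle$ for the average over $S$ and a uniform $T$. Then $Y_{am}\ge(1-o(1))\langle\varphi^m\rangle$.

For $J\subseteq[n]$, put $z_v(J)=(\deg_{G'}(v,J)-a)_+/d$, where $\deg_{G'}(v,J)$ counts the neighbors of $v$ in $J$. We have $\sum_{T\subseteq J}\nu_{G'}(T)\ge d^a\sum_vz_v(J)^a$ and $nd^a=\gamma n^a$. So (4.6) gives, both for $J=S$ and for $J=[n]$,

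$$\langle\varphi\,1_{T\subseteq J}\rangle\ge\frac1n\sum_v\mathbb Ez_v(J)^a-o(1).\tag{4.8}$$

Since $n^{-1}\sum_v\mathbb Ez_v([n])=y-o(1)$, we obtain $\langle\varphi\rangle\ge y^a-o(1)$. Hence

$$\delta_{am}\ge y^{am}-1-am(y-1)-o(1)\ge-o(1)$$

for every leading pair. Dividing (4.1) by $Np\,\Omega$ shows that $\delta_{am}\to0$ for every leading pair. In particular, $y\to1$.

Fix a leading pair. We now know that $\langle\varphi^m\rangle\le1+o(1)$ and $\langle\varphi\rangle\ge1-o(1)$. We use the elementary inequality

$$z^j-\sigma^j-j\sigma^{j-1}(z-\sigma)\ge|z-\sigma|^j\qquad(z,\sigma\ge0,\ j\ge2).\tag{4.9}$$

It gives $\langle|\varphi-1|\rangle\to0$, so (4.8) becomes

$$\frac1n\sum_v\mathbb Ez_v(J)^a\le\mathbb E(|J|/n)^a+o(1).$$

For $J=[n]$, (4.9) then yields $n^{-1}\sum_v\mathbb E|z_v([n])-1|\to0$. Put $\sigma=|S|/n$. By double counting,

$$\frac1n\sum_vz_v(S)=\frac1n\sum_{v\in S}z_v([n])+O(1/d),$$

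and this differs from $\sigma$ by $o(1)$ in $L^1$. For $J=S$, (4.9) therefore yields $n^{-1}\sum_v\mathbb E|z_v(S)-\sigma|\to0$. Summing over $v\in S$ and using (4.6) gives $\mathbb E\mathcal D(S)=o(nd)$. By (4.5), the model is quasirandom.

*Step 4: proof of the claim under (4.4).* We need three estimates:

$$b_id^{t_i-1}=O(L)\ \text{ for all }i,\qquad b_{i_0}d^{t_{i_0}-1}\ge cL\ \text{ for some }i_0,\qquad\mathbb E\hom(K_{2,a},G)=O(n^a\log n).\tag{4.10}$$

The first follows from $\omega_{1t_i}\le L$. For the second, (4.3) gives $\Omega=O(\omega_{1a})$, so the star terms make up a fixed proportion of $L$. For the third, $\omega_{aa}\ge c$ gives $\alpha_{aa}\ge cnd/n^a$. Now use $U\ge c\,\alpha_{aa}\hom(K_{2,a},G)$ and (4.2).

Put $M=\log^3n$ and $M_*=M^{a(h+1)+2}$. Call two distinct vertices *twins* if they have at least $d/M^{h+1}$ common neighbors. Call a vertex *bad* if it has more than $M_*$ twins or degree less than $d/\log\log n$.

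Since $n^a=nd^a/\gamma$, (4.10) gives

$$\mathbb E\sum_vd_v^a\le\mathbb E\hom(K_{2,a},G)=O(nd^a\log^2n).$$

Each twin pair contributes at least $(d/M^{h+1})^a$ homomorphisms of $K_{2,a}$. So the expected number of vertices with more than $M_*$ twins is $O(n/\log^4n)$. By Hölder's inequality, their degrees have expected sum $O(nd(\log n)^{-4+6/a})=o(nd)$. Thus the expected number of edges at bad vertices is $o(nd)$.

Give each homomorphism of $H_i$ the weight $b_i$, and regard it as a pair of tuples, one for each side. Call it *redundant* if one tuple has more than $M$ common neighbors and the other has a repeated entry. Once the first tuple is fixed, a proportion $O(1/M)$ of the choices for the second have a repetition. So redundant homomorphisms have total weight $O(U/M)$. Call an edge *bad* if the redundant homomorphisms using it have total weight greater than $1/\log n$. By (4.2), the expected number of bad edges is $O(nd/\log n)$.

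Obtain $G'$ by deleting the bad edges and all edges at bad vertices. Set $\nu'(T)=\nu_{G'}(T)$ if $T$ is an independent set of $G$, and $\nu'(T)=0$ otherwise. The expected number of tuples that are not independent is $O(pn^a)$. By Cauchy–Schwarz and (4.10), their expected contribution to $\sum_T\nu_G(T)$ is $O(n^a\sqrt{p\log n})=o(\gamma n^a)$. This proves (4.6).

Fix $T$. If $v\notin T$ has no neighbor in $T$, let $G+v$ be the graph obtained by joining $v$ to all of $T$, and put $\mu_v=w(G+v)/w(G)$. Let $\mathcal W(G)$ be the set of such $v$ that are counted by $\nu'(T)$ in the graph $G+v$. Let $\Lambda=\sum_{v\in\mathcal W(G)}\mu_v$. Changing variables from $G$ to the enlarged graph gives

$$\mathbb E[\nu'(T)\mid S]=(1+o(1))\,\mathbb E[\Lambda\mid S],\tag{4.11}$$

$$\mathbb E[(\nu_G(T))_a\mid S]\ge(1-o(1))\,\mathbb E\bigg[\sum_{\substack{v_1,\dots,v_a\in\mathcal W(G)\\\text{distinct}}}\frac{w(G+v_1+\dots+v_a)}{w(G)}\ \bigg|\ S\bigg].\tag{4.12}$$

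The factors $1\pm o(1)$ come only from the conditional law of $S$.

Each term of $\Lambda$ is small. A vertex $v\in\mathcal W(G)$ has degree at least $d/\log\log n$ in $G+v$. Counting the homomorphisms of $H_{i_0}$ that send its smaller side to $v$, we get

$$U(G+v)-U(G)\ge b_{i_0}(d/\log\log n)^{t_{i_0}-1}\ge\zeta L,\qquad\zeta=c(\log\log n)^{-h}.$$

Since $\lambda<1$, it follows that

$$\mu_v\le\lambda e^{-\zeta L}\le(\lambda e^{-L})^\zeta\le(2p)^\zeta=o(\gamma/M_*).\tag{4.13}$$

The last estimate holds because $p=O(n^{-1/a})$, so that $(2p)^\zeta$ is smaller than every negative power of $\log n$.

Next we show that most insertions barely interact. Take distinct $v_1,\dots,v_a\in\mathcal W(G)$, no two of which are twins in $G$, and put $G^+=G+v_1+\dots+v_a$. We claim that, uniformly,

$$\frac{w(G^+)}{w(G)}=(1-o(1))\prod_j\mu_{v_j}.\tag{4.14}$$

It suffices to show that the homomorphisms into $G^+$ that use new edges at two different $v_j$ have total weight $o(1)$. Since $T$ is independent, it meets exactly one tuple of such a homomorphism, say $A$. The other tuple $B$ contains two distinct vertices $v_j,v_l$. Thus $A$ has an entry in $T$, and all its entries lie among the at most $d/M^{h+1}+a$ common neighbors of $v_j$ and $v_l$. There are two cases.

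Suppose $A$ has at most $M+a$ common neighbors in $G^+$. For the graph $H_i$ there are $O(d^{t_i-1}/M^{h+1})$ choices of $A$, and then $O(M^h)$ choices of $B$. By (4.10), the total weight is $O(L/M)=o(1)$.

Suppose instead that $A$ has more than $M+a$ common neighbors in $G^+$. None of them lies in $T$, so $A$ has more than $M$ common neighbors in $G$. Replace every entry of $B$ that belongs to $\{v_1,\dots,v_a\}$ by $v_j$. The result is a redundant homomorphism into $G+v_j$ that uses an edge from $v_j$ to $T$. These edges are not bad in $G+v_j$, and the replacement has a bounded number of preimages. So the total weight is $O(1/\log n)$. This proves (4.14).

Finally, each $v\in\mathcal W(G)$ has at most $M_*$ twins in $G+v$, and hence in $G$. Choose $v_1,\dots,v_a$ successively, avoiding the earlier choices and their twins. By (4.13) and (4.14), the sum in (4.12) is at least $(1-o(1))(\Lambda-o(\gamma))_+^a$. Jensen's inequality and (4.11) give (4.7). ∎

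**Remark 3.** If all the $H_i$ are trees, the restriction $d\le n^\varepsilon$ in Theorem 3.2 can be removed. Let $d\ge n^\varepsilon$ and $m_i=e(H_i)$. The contributions of $H_i$ to $\Phi(p)$ and to $p\Phi'(p)$ are $b_ind^{m_i}$ and $m_ib_ind^{m_i}$, up to factors $1+O(1/d)$. Sidorenko's inequality for trees [15] states that $\hom(H_i,G)\ge n(2e(G)/n)^{m_i}$. The inequalities in (4.1) hold for every model, and here they give

$$0\le\mathrm{KL}(\mathbb P\|\mathbb P_p)\le\sum_ib_ind^{m_i}\Big[1+m_i(y-1)-\Big(y-\frac yn\Big)^{m_i}+O\Big(\frac{1+y}d\Big)\Big].$$

This forces $y=O(1)$. The right side is then at most $O(nL)=o(nd)$, and Lemma 2.1 applies. So the edge-tree model with a non-star tree is quasirandom whenever $d/\sqrt{\log n}\to\infty$. By Theorem 3.3, the order $\sqrt{\log n}$ is sharp.

## 5. General Graphs

It remains to consider graphs with an odd cycle. For these we use the following consequence of Theorems 3.2 and 7.1 of Chatterjee and Diaconis [5]. Let $k=2$, let $H_2$ have chromatic number $r+1\ge3$, fix $\beta_1$, and put $q=e^{2\beta_1}/(1+e^{2\beta_1})$. For every $\eta>0$ and every sufficiently negative fixed $\beta_2$, with probability tending to $1$, the graph is within cut distance $\eta$ of $q$ times the balanced complete $r$-partite graphon.

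**Theorem 5.1.** *Let $H_1$ be an edge, and let $H_2,\dots,H_k$ be connected graphs with at least two edges each. The following are equivalent.*

*(i) Every $H_i$ is complete bipartite.*

*(ii) The model is quasirandom for all negative parameter sequences with $n\mathbb P(X_{12}=1)\to\infty$.*

*If (i) fails, there are negative parameter sequences for which the model is structured, $n\mathbb P(X_{12}=1)\to\infty$ and $\mathbb P(X_{12}=1)\to0$.*

*Proof.* Theorem 4.1 shows that (i) implies (ii). Suppose that $H_2$, say, is not complete bipartite. Taking $\beta_i^{(n)}=-n^{-3}$ for $i\ge3$ changes every probability of the two-parameter model by a factor $1+o(1)$. So we may assume $k=2$. If $H_2$ is bipartite, apply Theorem 3.3.

Otherwise, for each positive integer $j$, apply the result quoted above with $\beta_1=-j$ and with $\eta$ a sufficiently small multiple of $q/r^2$. We obtain $\beta_2(j)<0$ and $n_j$ such that, for all $n\ge n_j$,

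$$\mathbb P\Big(\operatorname{disc}(G)\ge\frac1{2r^2}\Big)\ge1-\frac1j,\qquad\frac q4\le\mathbb P(X_{12}=1)\le q.$$

Choose the $n_j$ increasing, with $n_jq\ge j$. Using the $j$th pair of parameters for $n_j\le n<n_{j+1}$ gives the required sequence. ∎
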